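# Symmetry Breaking in Transformation Learning for Independent Component Analysis of Band Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaptICA chooses Box–Cox exponents for the observed channels by minimizing the mutual information that remains after linear demixing. Its main application is EEG band power, where unequal exponents have been read as differences between scalp regions. We ask which exponents the criterion selects when the voltages are linear mixtures of Gaussian signals and no channel is distorted. For weak coupling, we prove that the criterion converges uniformly, after rescaling, to an explicit pairwise energy on the coupling graph. Transformation learning then always removes more than 75% of the dependence left by standard ICA. On a bipartite graph it assigns the logarithm to one class and the identity to the other, even when the channels are exchangeable. With an odd cycle and long windows it selects the reciprocal. On a family of mirror-symmetric arrays the exponents encode a maximum cut, so minimizing the limiting criterion is NP-hard. When one source dominates, symmetry returns and every exponent tends to 1/2.

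**key words:** Band power, Blind source separation, Box–Cox transformation, Maximum cut, Mutual information

## 1 Introduction

Independent component analysis (ICA) seeks linear combinations of the observed variables that are as independent as possible (Comon, 1994). Its output depends on the scale on which each variable is recorded. Jalili, Liu, Calhoun and Lin (2026) proposed AdaptICA, which learns that scale by minimizing a profiled mutual information over grouped Box–Cox transformations.

Their motivating data are mu-band powers of EEG channels. They report a 38.8% reduction in mutual information and seven exponents ranging from −1.000 to 0.873. They conclude that different scalp regions need different adjustments. However, their theory assumes a true exponent at which the ICA model holds, and squaring a linear mixture need not produce one. This raises a basic question. *Which exponents does the criterion select for the band power of an ordinary linear mixture, and does it give statistically identical channels the same exponent?*

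Earlier work does not answer it. Marginal criteria, such as the cube root of Wilson and Hilferty (1931) and the EEG transformations of Gasser et al. (1982), treat identically distributed channels alike. Post-nonlinear identifiability theory concerns exact models (Taleb and Jutten, 1999; Achard and Jutten, 2005; Zhang and Hyvärinen, 2009). Overlearning in ICA (Särelä and Vigário, 2003) is a finite-sample effect.

The closest technical work is local. Cardoso (2003) approximates mutual information quadratically near a Gaussian law, and Vrins et al. (2007) expand the entropy around a separating solution. We use this quadratic viewpoint, the demixing scores of Amari and Cardoso (1997), and the first term of the bivariate gamma expansion of Kibble (1941). Our question also requires control of the global infimum over demixing matrices, uniformly in the transformation, without an exact ICA model.

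We obtain such an expansion for weakly coupled channels in any dimension, and we also treat a dominant common source. The selected exponents are 0 and 1, or −1, or 1/2, according to the coupling. In particular, two exchangeable channels can receive different exponents at the population level.

Section 2 defines the model and Section 3 states the results. Section 4 gives examples, Section 5 discusses data analysis, and Section 6 concludes. All proofs are in the Supplemental Material.

## 2 Methodology

Consider $d\ge2$ channels and a window containing $2m$ independent samples, where $2m$ is an integer. The number $m$ represents the time–bandwidth product, so a 5 Hz band and a one-second window correspond to $m\approx5$.

Let $C$ be a bounded random symmetric $d\times d$ matrix, drawn once per window. Given $C$, the voltages $v_1,\dots,v_{2m}$ are independent $N(0,I+tC)$ vectors, for $t>0$ such that this covariance is positive definite. The observed band powers are

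$$x_i=\frac{1}{2(1+t\,EC_{ii})}\sum_{k=1}^{2m}v_{ki}^2,\qquad i=1,\dots,d. \tag{1}$$

A deterministic $C=AA^\top$ describes stationary Gaussian sources in white sensor noise. A random $C$ also allows the source powers to vary between windows.

Let $T_\lambda(x)=(x^\lambda-1)/\lambda$, with $T_0=\log$, and apply $T_{\boldsymbol\lambda}$ componentwise. The population criterion of AdaptICA is

$$g_t(\boldsymbol\lambda)=\inf_{W\text{ invertible}}\mathrm{MI}\big(WT_{\boldsymbol\lambda}(x)\big),\qquad \boldsymbol\lambda\in\Lambda=[-L,L]^d,\quad L\ge1 .$$

Here MI is the Kullback–Leibler divergence from a joint law to the product of its marginals. Standard ICA attains $g_t(\mathbf 1)$. The criterion is unchanged by channel gains, so the normalization in (1) is only a convenience.

Minimizers exist. Indeed, the rows of $W$ may be normalized, MI is weakly lower semicontinuous, and MI is infinite for a singular $W$ with nonzero rows. Hence $g_t$ is lower semicontinuous. A grouping of the channels restricts $\boldsymbol\lambda$ to a closed subset of $\Lambda$ containing the constant vectors.

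The weak-coupling limit involves one function of two exponents. Let $x$ be gamma with shape $m$ and unit scale. For $|\lambda|<m/2$, put $\sigma_\lambda^2=\operatorname{Var}T_\lambda(x)$ and

$$\phi=\frac{x-m}{\sqrt m},\qquad y_\lambda=\frac{T_\lambda(x)-ET_\lambda(x)}{\sigma_\lambda},\qquad \psi_\lambda=\sigma_\lambda x^{-\lambda}(x-m+\lambda).$$

Thus $y_\lambda$ is the standardized transformed power and $\psi_\lambda$ is its location score. Using the $L^2$ norm for two independent copies of $x$, define

$$\Phi(\lambda,\mu)=\min_{b,b'\in\mathbb R}\big\|\phi\otimes\phi-b\,\psi_\lambda\otimes y_\mu-b'\,y_\lambda\otimes\psi_\mu\big\|^2\in[0,1]. \tag{2}$$

This function is explicit. With $M_s=\Gamma(m+s)/\Gamma(m)$, set

$$\alpha_\lambda=\frac{M_\lambda}{\sigma_\lambda\sqrt m},\qquad \beta_\lambda=\frac{\sigma_\lambda M_{1-\lambda}}{\sqrt m},\qquad J_\lambda=\sigma_\lambda^2M_{-2\lambda}(m-2\lambda+\lambda^2).$$

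Then, as shown in Appendix A,

$$\Phi(\lambda,\mu)=1-\frac{J_\mu\beta_\lambda^2\alpha_\mu^2+J_\lambda\alpha_\lambda^2\beta_\mu^2-2\alpha_\lambda\beta_\lambda\alpha_\mu\beta_\mu}{J_\lambda J_\mu-1}. \tag{3}$$

Finally, define the couplings and the energy by

$$w_{ij}=EC_{ij}^2+m\operatorname{Cov}(C_{ii},C_{jj}),\qquad \mathcal E(\boldsymbol\lambda)=\sum_{i<j}w_{ij}^2\,\Phi(\lambda_i,\lambda_j).$$

The *coupling graph* joins $i$ and $j$ when $w_{ij}\ne0$.

## 3 Theoretical results

We begin by eliminating the demixing matrix. The condition $m>2L$ makes the variances and Fisher informations of the uncoupled channels finite throughout $\Lambda$. For the range $[-2,2]$ suggested by Jalili et al., it reads $m>4$.

**Theorem 1 (Weak-coupling limit of the profiled criterion).** *If $m>2L$, then*

$$\lim_{t\downarrow0}\ \sup_{\boldsymbol\lambda\in\Lambda}\Big|\,t^{-4}g_t(\boldsymbol\lambda)-\tfrac12\mathcal E(\boldsymbol\lambda)\Big|=0 .$$

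The proof is in Appendix B. Before demixing, the pair $(i,j)$ contributes $t^4w_{ij}^2/2$ to the mutual information. The factor $\Phi(\lambda_i,\lambda_j)$ is the fraction that no demixing matrix can remove. It vanishes only at $(0,1)$ and $(1,0)$, which leads to the next result.

**Theorem 2 (Selected exponents under weak coupling).** *Let $m>2L$, and suppose that the coupling graph is connected.*

*(a) We have*
$$\lim_{t\downarrow0}\frac{g_t(\mathbf 0)}{g_t(\mathbf 1)}<\frac{m-1}{4m-1}<\frac14 .$$
*Hence, for small $t$ and every grouping, transformation learning reduces the criterion of standard ICA by more than 75%.*

*(b) The ratio $\min_\Lambda g_t/g_t(\mathbf 1)$ tends to zero if and only if the graph is bipartite. In that case the minimizers of $g_t$ approach the set of two vectors that equal 0 on one class and 1 on the other. By contrast, $\lim t^{-4}\min_{|\lambda|\le L}g_t(\lambda\mathbf 1)>0$.*

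*(c) If $C$ is deterministic and the graph has an odd cycle, then*
$$\lim_{m\to\infty}\ \limsup_{t\downarrow0}\ \sup_{\boldsymbol\lambda\in\arg\min g_t}\|\boldsymbol\lambda+\mathbf 1\|=0 .$$

Appendix C contains the proof. Part (b) has a simple interpretation. To first order, conditioning on $x_2$ multiplies $x_1$ by a factor that is affine in $x_2$. A linear demixer can cancel this effect if it sees $\log x_1$ and $x_2$. The two channels must therefore take different roles, and either can take the logarithm.

Exact bipartiteness is not needed to break the symmetry. Put $\kappa=\Phi(0,0)+\Phi(1,1)$. The two 0/1 labelings of a cut have average energy $\kappa/2$ times the uncut weight $\sum w_{ij}^2$. One of them beats every common exponent whenever the uncut fraction is below $2\min_{|\lambda|\le L}\Phi(\lambda,\lambda)/\kappa$.

The connection with cuts can be made exact. Given a graph $G$ with $e\ge1$ edges, create a left channel $i$ and a right channel $i'$ for each vertex. Set $C_{ii'}=Q$, set $C_{ij}=C_{i'j'}=1$ for each edge $ij$, and set the other off-diagonal entries to zero. A large constant diagonal makes $C$ positive definite without changing $\mathcal E$.

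**Theorem 3 (Maximum cuts and hardness).** *Fix $m>2L$. There is an integer $k_0=k_0(m,L)$ with the following property. If $Q\ge(2e)^{k_0}$ and $\mathcal E(\boldsymbol\lambda)\le\min_\Lambda\mathcal E+\kappa/2$, then $\{i:\lambda_i>1/2\}$ is one side of a maximum cut of $G$. In particular, this holds for every minimizer of $g_t$ when $t$ is small. Finding a $\kappa/2$-approximate minimizer of $\mathcal E$ from an integer matrix $C$ is NP-hard.*

The proof is in Appendix D. The hardness claim concerns $\mathcal E$ only, because we do not quantify how the remainder in Theorem 1 depends on $d$.

Our last result, proved in Appendix E, covers the opposite extreme and holds for every window length.

**Theorem 4 (Selected exponents under a dominant source).** *Let $C=aa^\top$ be deterministic, with every $a_i\ne0$. As $t\to\infty$, we have $g_t(\tfrac12\mathbf 1)\to0$, while for every $\delta>0$,*

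$$\liminf_{t\to\infty}\ \inf\big\{g_t(\boldsymbol\lambda):\boldsymbol\lambda\in\Lambda,\ \|\boldsymbol\lambda-\tfrac12\mathbf 1\|\ge\delta\big\}>0 .$$

*Hence all minimizers converge to $\tfrac12\mathbf 1$.*

The first assertion reflects the classical fact that weak noise perturbs an amplitude almost additively (Rice, 1945). The second excludes every other scale, even for demixing matrices that degenerate as $t$ grows.

## 4 Examples

### 4.1 Example 1: Two exchangeable channels

Take $d=2$, $C=\mathbf 1\mathbf 1^\top$, $m=5$ and $L=2$. Formula (3) gives the following values.

| Exponents | $(1,1)$ | $(\frac12,\frac12)$ | $(0,0)$ | $(-1,-1)$ | $(0,1)$ |
|---|---|---|---|---|---|
| $\Phi$ | 0.250 | 0.110 | 0.051 | 0.250 | 0 |

The law of $x$ is symmetric for every $t$. For small $t$, the minimizers occur in mirror pairs near $(0,1)$ and $(1,0)$. As $t\to\infty$, they converge to $(\frac12,\frac12)$.

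### 4.2 Example 2: Sensor grids

Let $C$ be deterministic and couple nearest neighbors only. Every channel then has exactly the same gamma distribution. On a weakly coupled square grid, the selected exponents approach a checkerboard of zeros and ones. On a triangular grid with long windows, they all approach −1.

### 4.3 Example 3: Sources with independent powers

Let $C=A\operatorname{diag}(\pi)A^\top$, with independent bounded source powers $\pi_k$. Then $E(x\mid\pi)$ is affine in $\pi$, which suggests the identity transformation. Nevertheless, under the conditions of Theorem 2, the logarithm beats the identity by a factor above four at low signal-to-noise ratio. Two coupled channels again receive the exponents 0 and 1.

## 5 Implications for real-data analyses

These effects do not disappear with more data. Suppose that the sample criterion converges uniformly to $g_t$, as Jalili et al. require. Its minimizers then approach $\arg\min g_t$. In Example 1 with small fixed $t$, two groups are preferred to one with probability tending to one. This remains true under any penalty that vanishes with the sample size.

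Our theorems do not determine the cause of their EEG estimates. That analysis retains 10 of 22 components, and its coupling need not be near either limit. The theorems do show that unequal exponents and a large relative reduction in dependence can both arise from stationary Gaussian signals on identical channels. Gaussian surrogates with the observed cross-spectrum would be a natural baseline for such findings.

## 6 Conclusion and Future directions

For the band power of linear mixtures, the exponents selected by profiled mutual information depend on the strength and pattern of coupling. Weak bipartite coupling gives logarithms and identities. Weak coupling with an odd cycle and long windows gives reciprocals. A dominant source gives amplitudes.

Three questions remain open: the coupling strength at which symmetry first breaks, the limit for $m\le2L$, and the behavior of nonparametric monotone transformations.

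## Supplemental Material

### Appendix A. Supporting lemmas

In Appendices A–D, $m>2L$ and $\varepsilon=t^2$. Let $P_t$ be the law of $x$, so that $P_0$ is a product of gamma laws. Norms and inner products of functions are in $L^2(P_0)$, and $|x|=\sum_i x_i$. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $t$, $x$ or $\boldsymbol\lambda$. We abbreviate $\phi_i=\phi(x_i)$, $y_i=y_{\lambda_i}(x_i)$, and so on.

Let $f_\lambda$ be the density of $y_\lambda$ under $P_0$, and let $\rho_\lambda=-\log f_\lambda$.

**Lemma 1.** *For $|\lambda|<m/2$,*

$$E\psi_\lambda=0,\quad E\psi_\lambda y_\lambda=1,\quad E\phi y_\lambda=\alpha_\lambda,\quad E\phi\psi_\lambda=\beta_\lambda,\quad E\rho_\lambda''(y_\lambda)=E\psi_\lambda^2=J_\lambda>1 .$$

*Formula (3) holds. On $(-m/2,m/2)^2$, the function $\Phi$ is real analytic and vanishes exactly at $(0,1)$ and $(1,0)$.*

*Proof.* We have $f_\lambda(y_\lambda(x))=\sigma_\lambda x^{m-\lambda}e^{-x}/\Gamma(m)$ and $d/dy=\sigma_\lambda x^{1-\lambda}\,d/dx$. Hence $\rho_\lambda'(y_\lambda)=\psi_\lambda$. For $|\lambda|\le L$, the densities $f_\lambda$ are uniformly bounded, and

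$$|\rho_\lambda^{(k)}(y_\lambda(x))|\lesssim x^{-k\lambda}(1+x),\qquad k=1,2,3. \tag{4}$$

Integration by parts gives $E\psi_\lambda F=E(dF/dy)$ for $F=1,y_\lambda,\phi,\psi_\lambda$. The boundary terms vanish because $m>2|\lambda|$. Similarly, $E(x-m)T_\lambda(x)=ExT_\lambda'(x)=M_\lambda$. Absorbing $x^{-2\lambda}$ into the gamma density gives $E\psi_\lambda^2=J_\lambda$.

As $x\to0$, exactly one of $y_\lambda$ and $\psi_\lambda$ stays bounded. They are therefore linearly independent, and Cauchy–Schwarz gives $J_\lambda>1$.

The two tensors subtracted in (2) have Gram matrix $\begin{pmatrix}J_\lambda&1\\1&J_\mu\end{pmatrix}$. Their inner products with $\phi\otimes\phi$ are $\beta_\lambda\alpha_\mu$ and $\alpha_\lambda\beta_\mu$. This gives (3) and analyticity.

Suppose that $\phi\otimes\phi=b\,\psi_\lambda\otimes y_\mu+b'y_\lambda\otimes\psi_\mu$. If $bb'\ne0$, the right side has rank two, which is impossible. If $b'=0$, then $y_\mu\propto\phi$ and $\psi_\lambda\propto\phi$, which force $\mu=1$ and $\lambda=0$. The case $b=0$ is symmetric. Conversely, $y_1=\phi$ and $\psi_0\propto\phi$. ∎

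**Lemma 2.** *For small $t$,*

$$\frac{dP_t}{dP_0}=1+\varepsilon s+O\big(t^3e^{|x|/4}\big),\qquad s=\sum_is_i(x_i)+s^*,\qquad s^*=\sum_{i<j}w_{ij}\phi_i\phi_j,$$

*where the $s_i$ are centered polynomials. Moreover, $\mathrm{KL}(P_t\|P_0)=\frac12\varepsilon^2\|s\|^2+o(\varepsilon^2)$.*

*Proof.* Divide voltage $i$ by $(1+tEC_{ii})^{1/2}$. The covariance becomes $I+t\tilde C$, where $E\tilde C_{ii}=0$ and $\tilde C=C-\operatorname{diag}(EC_{ii})+O(t)$.

For the normalized voltages, put $S=\frac12\sum_kv_kv_k^\top$. Given $C$, their log likelihood ratio against white noise is

$$t\operatorname{tr}\tilde C(S-mI)+t^2\big(\tfrac m2\operatorname{tr}\tilde C^2-\operatorname{tr}\tilde C^2S\big)+O\big(t^3(1+|x|)\big).$$

Under white noise, $S_{ij}=\sqrt{x_ix_j}\,\omega_i^\top\omega_j$, where the $\omega_i$ are independent uniform unit vectors in $\mathbb R^{2m}$, independent of $x$. The products $\omega_i^\top\omega_j$, $i<j$, are centered and uncorrelated, with variance $1/(2m)$.

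Exponentiate, and average over $C$ and the $\omega_i$. The first-order term vanishes because $E\tilde C_{ii}=0$. The second-order term $s$ is a quadratic polynomial in $x$. For $i<j$, its coefficient of $x_ix_j$ is

$$\operatorname{Cov}(C_{ii},C_{jj})+EC_{ij}^2/m=w_{ij}/m .$$

The remainder is $O\big(t^3(1+|x|)^3e^{O(t)|x|}\big)$. Both densities integrate to one, so $E_0s=0$, and $s$ has the stated form.

The remainder is $O(t^3)$ in $L^3(P_0)$. The last claim therefore follows from $|(1+z)\log(1+z)-z-z^2/2|\le|z|^3$ for $z\ge-1$. ∎

Fix $p\in(2,3)$ with $pL<m$, and let $N=\prod_i(x_i^{-L}+x_i^{L+1})\ge1$. Then

$$E_0\big[N^pe^{|x|/4}\big]<\infty,\qquad |y_j|\lesssim N,\qquad x_i^{-\lambda_i}(1+x_i)|y_j|\lesssim N\quad(i\ne j). \tag{5}$$

In particular, $E_tN^p$ is bounded for small $t$.

Let $\mathcal H\subset L^2(P_0)$ be the closed span of products of two centered functions of distinct coordinates. Each $s_i$ is orthogonal to $\mathcal H$, and products belonging to different pairs of coordinates are orthogonal. For a matrix $B$ with zero diagonal, put $\ell_B=\sum_{i\ne j}B_{ij}\psi_iy_j\in\mathcal H$. Lemma 1 and (2) give

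$$\|\ell_B\|^2=\sum_{i\ne j}J_iB_{ij}^2+2\sum_{i<j}B_{ij}B_{ji},\qquad \min_B\|s^*+\ell_B\|^2=\mathcal E(\boldsymbol\lambda). \tag{6}$$

Since every $J_i>1$, we have $\ell_B\ne0$ whenever $B\ne0$.

**Lemma 3.** *Let $t_n\to0$, $\boldsymbol\lambda_n\to\boldsymbol\lambda$ and $0<\eta_n\to0$. Suppose that $\varepsilon_n/\eta_n\to\vartheta<\infty$ and $B_n/\eta_n\to B$, where each $B_n$ has zero diagonal. Let $y^n$ and $y$ be the standardized vectors at $\boldsymbol\lambda_n$ and $\boldsymbol\lambda$, and let $u^n=(I+B_n)y^n$. If $F$ is bounded with a bounded continuous gradient, then*

$$E_{t_n}F(u^n)=E_0F(y^n)+\eta_n\langle F(y),\vartheta s+\ell_B\rangle+o(\eta_n).$$

*Proof.* By Lemma 2, $E_{t_n}F(u^n)-E_0F(u^n)=\varepsilon_n\langle F(y),s\rangle+o(\varepsilon_n)$. By (5) and dominated convergence,

$$\eta_n^{-1}E_0\big[F(u^n)-F(y^n)\big]\to\sum_{i\ne j}B_{ij}E_0\big[y_j\,\partial_iF(y)\big].$$

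Integrating by parts in $y_i$ turns this limit into $\langle F(y),\ell_B\rangle$. ∎

### Appendix B. Proof of Theorem 1

Since $\Lambda$ is compact and $\mathcal E$ is continuous, it suffices to prove that $\varepsilon_n^{-2}g_{t_n}(\boldsymbol\lambda_n)\to\frac12\mathcal E(\boldsymbol\lambda)$ whenever $t_n\to0$ and $\boldsymbol\lambda_n\to\boldsymbol\lambda$. We suppress $n$. By (5), the second-order coefficients below converge to their values at $\boldsymbol\lambda$.

**Upper bound.** Fix $B$ with zero diagonal, and put $V=By$ and $u=y+\varepsilon V$. The variable $u_i$ can leave the support of $f_i$, so we enlarge that density. Let $k$ be the Cauchy density, fix $\chi_i\in C_c^\infty(\mathbb R)$, and define probability densities

$$q_i=(f_i+\varepsilon^3k)\,e^{\varepsilon\chi_i}/Z_i .$$

Mutual information is at most the divergence to any product law. Therefore

$$\mathrm{MI}(u)\le\mathrm{KL}(P_t\|P_0)-\log\det(I+\varepsilon B)+\sum_iE_t\Delta_i+\sum_i\big(\log Z_i-\varepsilon E_t\chi_i(u_i)\big), \tag{7}$$

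where $\Delta_i=\log f_i(y_i)-\log(f_i+\varepsilon^3k)(u_i)$.

The determinant term is $\varepsilon^2\sum_{i<j}B_{ij}B_{ji}+o(\varepsilon^2)$. Lemma 3 with $\eta=\varepsilon$ gives

$$\log Z_i-\varepsilon E_t\chi_i(u_i)=\varepsilon^2\big(\tfrac12\operatorname{Var}_0\chi_i(y_i)-\langle\chi_i(y_i),s_i\rangle\big)+o(\varepsilon^2). \tag{8}$$

To bound $\Delta_i$, consider the event $\Omega=\{\varepsilon N\le c_0\}$. The equation $y_{\lambda_i}(x')=y_i+\delta$ is equivalent to $T_{\lambda_i}(x'/x_i)=\sigma_i\delta x_i^{-\lambda_i}$. By (5), if $c_0$ is small enough, then on $\Omega$ this equation has a solution $x'\in[x_i/2,2x_i]$ for every $|\delta|\le\varepsilon|V_i|$. Taylor's theorem, (4) and (5) then give, on $\Omega$,

$$\Delta_i\le\rho_i(u_i)-\rho_i(y_i)=\varepsilon\psi_iV_i+\tfrac12\varepsilon^2\rho_i''(y_i)V_i^2+O\big((\varepsilon N)^3\big).$$

On $\Omega$, the remainder is $O((\varepsilon N)^p)$. Off $\Omega$, the two Taylor terms are $O((\varepsilon N)^p)$. Both errors have expectation $o(\varepsilon^2)$. Off $\Omega$ we also have

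$$\Delta_i\le O(1)+3\log(1/\varepsilon)+\log(1+u_i^2)\lesssim\log(2+N),$$

and $E_t[\log(2+N);\Omega^c]=O(\varepsilon^p\log(1/\varepsilon))=o(\varepsilon^2)$.

Since $E_0\psi_iV_i=0$, Lemmas 1 and 2 now yield

$$E_t\Delta_i\le\varepsilon^2\Big(\langle s,\psi_iV_i\rangle+\tfrac12J_i\sum_{j\ne i}B_{ij}^2\Big)+o(\varepsilon^2).$$

By (6), the first three terms of (7) total at most $\frac12\varepsilon^2\|s+\ell_B\|^2+o(\varepsilon^2)$. The infimum over $\chi_i$ of the coefficient in (8) is $-\frac12\|s_i\|^2$. Hence

$$\limsup\varepsilon^{-2}g_t\le\tfrac12\|s+\ell_B\|^2-\tfrac12\sum_i\|s_i\|^2=\tfrac12\|s^*+\ell_B\|^2 .$$

Minimizing over $B$ gives the upper bound $\frac12\mathcal E(\boldsymbol\lambda)$.

**Lower bound.** Choose $W$ with unit rows such that $u=Wy$ satisfies $\mathrm{MI}(u)\le g_t+\varepsilon^3$. By the upper bound, $\mathrm{MI}(u)=O(\varepsilon^2)$. Pass to a subsequence along which $\varepsilon^{-2}g_t$ tends to its lower limit and $W\to W_0$. By Pinsker's inequality and weak convergence, $W_0y$ has independent components under $P_0$ at the limiting exponents.

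The Darmois–Skitovich theorem states that an independent summand appearing in two independent linear forms is Gaussian (Kagan et al., 1973). No $y_i$ is Gaussian, because $J_i>1$. Thus $W_0$ is a signed permutation matrix. After permuting and rescaling rows, we may write $W=I+B_n$, where $B_n$ has zero diagonal and $B_n\to0$.

Put $\eta=\varepsilon+\|B_n\|$. Along a further subsequence, $\varepsilon/\eta\to\vartheta$ and $B_n/\eta\to B$, with $\vartheta+\|B\|=1$.

Take finitely many $\chi_l,\tilde\chi_l\in C_c^\infty(\mathbb R)$ and indices $i_l\ne j_l$, and set

$$F(u)=\sum_l\big(\chi_l(u_{i_l})-E_t\chi_l(u_{i_l})\big)\big(\tilde\chi_l(u_{j_l})-E_t\tilde\chi_l(u_{j_l})\big).$$

Let $F_0\in\mathcal H$ be the same expression for the limiting vector $y$ under $P_0$. Applying Lemma 3 to each factor and each product gives

$$E_tF(u)=\eta\langle F_0,\vartheta s^*+\ell_B\rangle+o(\eta).$$

Let $\Pi$ be the product of the marginals of $u$. Under $\Pi$, the function $F$ is uniformly bounded and centered, and its variance tends to $\|F_0\|^2$. The variational inequality for relative entropy gives

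$$\mathrm{MI}(u)\ge\eta E_tF-\log E_\Pi e^{\eta F}=\eta^2\big(\langle F_0,\vartheta s^*+\ell_B\rangle-\tfrac12\|F_0\|^2+o(1)\big).$$

The functions $F_0$ are dense in $\mathcal H$, so

$$\liminf\eta^{-2}\mathrm{MI}(u)\ge\tfrac12\|\vartheta s^*+\ell_B\|^2 .$$

If $\vartheta=0$, the left side is zero because $\mathrm{MI}(u)=O(\varepsilon^2)$, while the right side is positive because $\|B\|=1$. Hence $\vartheta>0$. Dividing by $\vartheta^2$ and using (6),

$$\liminf\varepsilon^{-2}g_t\ge\tfrac12\|s^*+\ell_{B/\vartheta}\|^2\ge\tfrac12\mathcal E(\boldsymbol\lambda).\qquad∎$$

### Appendix C. Proof of Theorem 2

On the diagonal, (3) becomes $\Phi(\lambda,\lambda)=1-2(\alpha_\lambda\beta_\lambda)^2/(J_\lambda+1)$. Direct evaluation gives the following table.

| $\lambda$ | $\alpha_\lambda\beta_\lambda$ | $J_\lambda$ | $\Phi(\lambda,\lambda)$ |
|---|---|---|---|
| $1$ | $1$ | $\frac m{m-2}$ | $\frac1{m-1}$ |
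| $0$ | $1$ | $m\sum_{k\ge0}(m+k)^{-2}$ | $\frac{J_0-1}{J_0+1}$ |
| $-1$ | $\frac{m+1}{m-1}$ | $\frac{m(m+1)(m+3)}{(m-1)^2(m-2)}$ | $\frac{7m+1}{m^3+4m-1}$ |

**(a)** Since $\sum_{k\ge0}(m+k)^{-2}<1/(m-\frac12)$, we have $\Phi(0,0)<1/(4m-1)$. By Theorem 1, the limiting ratio is $\Phi(0,0)/\Phi(1,1)$.

**(b)** By Lemma 1, $\mathcal E(\boldsymbol\lambda)=0$ exactly when $\{\lambda_i,\lambda_j\}=\{0,1\}$ on every edge. A connected graph has two such labelings if it is bipartite, and none otherwise. No constant vector is such a labeling. All the claims follow from uniform convergence and compactness.

**(c)** By Theorem 1, it suffices to show that the minimizers of $\mathcal E$ tend to $-\mathbf 1$ as $m\to\infty$. Here $w_{ij}=C_{ij}^2$ does not depend on $m$.

Stirling's series gives, uniformly for bounded $s$ and $\lambda$,

$$\log M_s=s\log m+\frac{s(s-1)}{2m}+O(m^{-2}),$$

$$\log\frac{M_{2\lambda}}{M_\lambda^2}=\int_0^\lambda\!\!\int_0^\lambda(\log\Gamma)''(m+u+v)\,du\,dv=\lambda^2\Big(\frac1m+\frac{1-2\lambda}{2m^2}+O(m^{-3})\Big).$$

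Use $\sigma_\lambda^2=(M_{2\lambda}-M_\lambda^2)/\lambda^2$, extended continuously at zero. Up to $O(m^{-2})$, we obtain

$$\alpha_\lambda^{-2}=1+\frac{(1-\lambda)^2}{2m},\qquad \alpha_\lambda\beta_\lambda=1+\frac{\lambda(\lambda-1)}m,\qquad J_\lambda=1+\frac{(1-3\lambda)^2}{2m}.$$

Write $\phi=\alpha_\lambda y_\lambda+\phi^\perp$ and $\psi_\lambda=y_\lambda+\psi^\perp$. Both remainders are orthogonal to $y_\lambda$. Up to $O(1/m)$,

$$2m\|\phi^\perp\|^2=(1-\lambda)^2,\quad 2m\langle\phi^\perp,\psi^\perp\rangle=(1-\lambda)(1-3\lambda),\quad 2m\|\psi^\perp\|^2=(1-3\lambda)^2. \tag{9}$$

Take minimizers converging to some $\boldsymbol\lambda^*$ as $m\to\infty$. Their energy is at most $\mathcal E(-\mathbf 1)=O(m^{-2})$, so $m\Phi(\lambda_i,\lambda_j)\to0$ on every edge. Let $b_{ij},b_{ji}$ attain the minimum in (2). Orthogonal decomposition gives

$$\Phi(\lambda_i,\lambda_j)\ge(\alpha_i\alpha_j-b_{ij}-b_{ji})^2+\|\alpha_j\phi_i^\perp-b_{ij}\psi_i^\perp\|^2+\|\alpha_i\phi_j^\perp-b_{ji}\psi_j^\perp\|^2 .$$

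Thus, on every edge,

$$b_{ij}+b_{ji}\to1,\qquad \sqrt m\,\|\alpha_j\phi_i^\perp-b_{ij}\psi_i^\perp\|\to0. \tag{10}$$

Suppose that $\lambda_i^*=1/3$ for some $i$. Pair the vector in (10) with $\sqrt m\,\phi_i^\perp$. By (9), $b_{ij}\,m\langle\phi_i^\perp,\psi_i^\perp\rangle\to2/9$, while $m\langle\phi_i^\perp,\psi_i^\perp\rangle\to0$. So $|b_{ij}|\to\infty$, and for large $m$ its sign does not depend on $j$.

If instead $\lambda_i^*\ne1/3$, pairing with $\sqrt m\,\psi_i^\perp$ gives

$$b_{ij}\to\theta_i:=\frac{1-\lambda_i^*}{1-3\lambda_i^*}.$$

Since $b_{ij}+b_{ji}\to1$, a vertex of the first kind has only neighbors of the first kind, and they have the opposite sign. By connectedness, the graph would then be bipartite. Hence all vertices are of the second kind, and $\theta_i+\theta_j=1$ on every edge. The odd cycle and connectedness force every $\theta_i$ to equal $1/2$, which means $\lambda_i^*=-1$. ∎

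### Appendix D. Proof of Theorem 3

Here

$$\mathcal E(\boldsymbol\lambda)=Q^4\sum_i\Phi(\lambda_i,\lambda_{i'})+\sum_{ij\in G}\big[\Phi(\lambda_i,\lambda_j)+\Phi(\lambda_{i'},\lambda_{j'})\big].$$

Call a vector *binary* if $\{\lambda_i,\lambda_{i'}\}=\{0,1\}$ for all $i$. A binary vector defines a cut of $G$, and its energy is $\kappa$ times the number of uncut edges. If $u^*$ is the least such number, then $\min\mathcal E\le\kappa u^*\le2e$.

Let $\mathcal E(\boldsymbol\lambda)\le\min\mathcal E+\kappa/2$. Then $\Phi(\lambda_i,\lambda_{i'})\le3e/Q^4$ for every $i$. The Łojasiewicz (1959) inequality states that, on a compact set, the distance to the zero set of a real analytic function $\Phi$ is at most $c|\Phi|^\theta$, for some $c,\theta>0$. By Lemma 1, $\boldsymbol\lambda$ is therefore within $\delta=c(3e/Q^4)^\theta$ of a binary vector $\bar{\boldsymbol\lambda}$ in each coordinate.

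At $\bar{\boldsymbol\lambda}$ the first sum vanishes. Since $\Phi$ is Lipschitz on $[-L,L]^2$,

$$\mathcal E(\bar{\boldsymbol\lambda})\le\mathcal E(\boldsymbol\lambda)+c'e\delta\le\kappa u^*+\kappa/2+c'e\delta .$$

The constants $c,c',\theta$ depend only on $m$ and $L$. Choose $k_0$ so that $Q\ge(2e)^{k_0}$ implies $\delta<1/2$ and $c'e\delta<\kappa/2$. Then $\bar{\boldsymbol\lambda}$ is obtained by thresholding at $1/2$, and it leaves fewer than $u^*+1$ edges uncut. Its cut is therefore maximum.

The claim about $g_t$ follows from Theorem 1. The construction has polynomial size, and unweighted maximum cut is NP-hard (Garey et al., 1976). ∎

### Appendix E. Proof of Theorem 4

Put $\tau=t^{-1/2}$ and $\gamma_i=1/a_i$. After a change of gains, the samples of channel $i$ form the vector $X_i=\xi+\tau\gamma_i\zeta_i$, where $\xi,\zeta_1,\dots,\zeta_d$ are independent standard Gaussian vectors in $\mathbb R^{2m}$. We may take $x_i=r_i^2$, with $r_i=\|X_i\|$.

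**The amplitude scale.** For $i\ge2$, Gaussian regression gives $X_i=cX_1+\tau\eta_i$, where $c=(1+\tau^2\gamma_1^2)^{-1}$. The $\eta_i$ are jointly independent of $X_1$. Their covariance across channels is

$$\Sigma=\operatorname{diag}(\gamma_2^2,\dots,\gamma_d^2)+c\gamma_1^2\mathbf 1\mathbf 1^\top,$$

which has a positive definite limit.

Let $n_i$ be the component of $\eta_i$ along $X_1$, and let $\eta_i^\perp$ be the orthogonal part. Then $n\sim N(0,\Sigma)$ is independent of $\mathcal F=\sigma(X_1,\eta_2^\perp,\dots,\eta_d^\perp)$, and

$$r_i^2=(cr_1+\tau n_i)^2+\tau^2\|\eta_i^\perp\|^2 .$$

Set $D_i=(r_i-cr_1)/\tau$. Then $D_i-n_i\to0$ in probability. Since $|D_i|\le\|\eta_i\|$, the convergence also holds in $L^2$.

The vector $(r_1,\Sigma^{-1/2}D)$ is an invertible affine image of $T_{\frac12\mathbf 1}(x)$. Compare its law with the product of the law of $r_1$ and $N(0,I)$. Writing $h$ for differential entropy, we obtain

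$$g_t(\tfrac12\mathbf 1)\le\tfrac12\log\det(2\pi\Sigma)+\tfrac12ED^\top\Sigma^{-1}D-h(D\mid r_1)=h(n)-h(D\mid r_1)+o(1).$$

Let $\varsigma$ be the vector of signs of $cr_1+\tau n_i$. Given $\mathcal F$ and $\varsigma$, the map $n\mapsto D$ is injective. Its Jacobian is diagonal, with entries of modulus $(1+R_i^2)^{-1/2}$, where $R_i=\tau\|\eta_i^\perp\|/|cr_1+\tau n_i|$. Hence

$$h(D\mid r_1)\ge h(D\mid\mathcal F,\varsigma)\ge h(n)-H(\varsigma)-\tfrac12\sum_iE\log(1+R_i^2).$$

The Shannon entropy $H(\varsigma)$ tends to zero, because all signs are positive with probability tending to one. The variable $r_1$ has a uniformly bounded density and is independent of $(n_i,\|\eta_i^\perp\|)$. Therefore $E\log(1+R_i^2)\lesssim ER_i^{1/2}\lesssim\tau^{1/2}$. This proves $g_t(\frac12\mathbf 1)\to0$.

**All other scales.** Suppose that $t_n\to\infty$, $\boldsymbol\lambda^n\to\boldsymbol\lambda$ and $g_{t_n}(\boldsymbol\lambda^n)\to0$. By compactness and relabeling, it suffices to prove $\lambda_1=1/2$.

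Put $\delta_n=\lambda_2^n-\lambda_1^n$ and

$$Y_n=T_{\lambda_1^n}(x_1),\qquad U_n=\frac{T_{\lambda_2^n}(x_2)-T_{\lambda_1^n}(x_1)}{\tau_n+|\delta_n|}.$$

Along a subsequence, $(\delta_n,\tau_n)/(\tau_n+|\delta_n|)\to(p,q)$, with $|p|+q=1$. Note that $q>0$ implies $\lambda_1=\lambda_2$. A first-order expansion shows that $(Y_n,U_n)$ converges almost surely to

$$Y=T_{\lambda_1}(z),\qquad U=pF(z)+2q\sqrt{\gamma_1^2+\gamma_2^2}\;z^{\lambda_1-1/2}Z. \tag{11}$$

Here $z=\|\xi\|^2$, and $Z$ is standard normal and independent of $z$. The function $F$ is $(T_{\lambda_2}-T_{\lambda_1})/(\lambda_2-\lambda_1)$, read as a derivative when the exponents agree. Since $dF/dY=T_{\lambda_2-\lambda_1}(z)$ is strictly increasing, $F$ is strictly convex in $Y$.

The pair $(Y_n,U_n)$ is a linear function of nearly optimal demixed components. By Pinsker's inequality, its law is within $o(1)$ in total variation of a convolution of $d$ laws, each carried by a line. Factors of a tight sequence of convolutions are tight after translation (Parthasarathy, 1967, Theorem III.2.2). Passing to the limit gives

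$$(Y,U)\overset{d}{=}\text{constant}+\sum_k(e_k,e_k')S_k, \tag{12}$$

with finitely many independent nondegenerate $S_k$ and nonzero coefficient vectors.

Suppose that $q=0$. By (11), the support lies on a strictly convex or concave graph and is not contained in a line. So two directions in (12) are nonparallel, and the support contains the vertices of a nondegenerate parallelogram. No such graph contains four points of this kind. Hence $q>0$.

Let $U^0=\sum_{k:e_k=0}e_k'S_k$, which is independent of $(Y,U-U^0)$. Given $Y$, the variable $U$ is Gaussian by (11). Cramér's (1936) theorem states that convolution factors of a Gaussian law are Gaussian, possibly degenerate. Thus $U^0$ is Gaussian, and so is $U-U^0$ given $Y$.

If $\lambda_1=0$, then $Y=\log z$ has all moments, and so does each independent summand $S_k$ with $e_k\ne0$. It follows that $U$ has all moments. This contradicts (11), because $F(z)=\frac12\log^2z$ has all moments and $z^{-1/2}Z$ does not.

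Thus $\lambda_1\ne0$, and $Y$ is bounded on one side. Each independent summand $e_kS_k$ is bounded on the same side. Given $Y$, all these summands are therefore bounded, and so is $U-U^0$. A bounded Gaussian variable is constant, so $\operatorname{Var}(U\mid Y)=\operatorname{Var}U^0$ does not depend on $Y$. By (11), $z^{2\lambda_1-1}$ is constant. Hence $\lambda_1=1/2$. ∎
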